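# Fixed-time Stabilization of Linear Systems under a Euclidean Sector Bound on the Quantization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a static feedback can achieve for a controllable linear system with $n$ states and $m<n$ independent inputs when the measurement error is only known to be at most $\kappa|x|$. The worst-case settling time is at least $\kappa/(4\|A\|)$, even from arbitrarily small initial states. With a single input, finite-time stability is impossible. In contrast, for sufficiently small $\kappa$ we construct a continuous static fixed-time stabilizer under a condition on the controllability indices. The condition holds for generic systems with $m\ge3$, and for generic systems of even order with $m=2$. The settling time is $O(\kappa^{1/(k-1)})$, where $k$ is the largest controllability index. This order is optimal for $k=2$.

## I. Introduction

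A logarithmic quantizer $\mathfrak q$ reports the state with an error proportional to its size:
$$|\mathfrak q(x)-x|\le\kappa|x|.\tag{1}$$
For small $\kappa$, this bound alone suffices for exponential stabilization [4], [5].

The known static designs for finite-time or fixed-time stabilization [6], [7] under quantization use more information. Zhou, Polyakov and Zheng [1] require a sector bound in the homogeneous norm of their controller. They obtain it by quantizing in an eigenbasis of the dilation generator. In [2] a finite quantizer is built from the dilation. In [3] the homogeneous sector bound is extended to nonlinear systems and general linear dilations. In each case the quantizer is adapted to the controller.

The double integrator shows the difficulty. Faster than exponential convergence needs a velocity much larger than the position, and then (1) hides the sign of the position. This leads to the question: *can a static feedback stabilize in fixed time if nothing but (1) is known?*

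We show that the answer depends on the number of inputs. Let $m<n$, let $k$ be the largest controllability index, and let $n_1$ and $n_2$ count the indices that are equal to $k$ and at least $k-1$, respectively. Let $T_*(\kappa)$ be the best settling-time bound under (1). We prove:

- $T_*(\kappa)\ge\kappa/(4\|A\|)$ for all $\kappa\in(0,1)$, and $T_*(\kappa)=\infty$ if $m=1$.
- If $n_1+n_2\ge4$ and $\kappa$ is small enough, then $T_*(\kappa)\le C\kappa^{1/(k-1)}$.

So when $n_1+n_2\ge4$, both the homogeneous sector bound and the change of basis in [1] can be dropped. One continuous feedback serves every quantizer satisfying (1). The multi-input systems with $n_1+n_2\le3$ remain undecided.

The feedback drives the actuated states through short, tall pulses, each launched while the other states are visible. The oscillator that generates the pulses has a rest point, and a reset mechanism prevents any solution from staying there. Clocks and memory are known to help against measurement errors [8], and continuous dynamics can imitate logic [9]. Here both are realized by the state of the plant. The induction is a form of backstepping with averaging. The first lower bound uses the degree argument of [10], [11].

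Section II states the problem. Section III prepares the tools, Section IV contains the results, and Section V gives examples.

### Notations

$|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. $\mathbf e_1$ is the first basis vector, and $p^\perp$ is $p\in\mathbb R^2$ rotated by $\pi/2$. For $a\ne b$, in either order, we use the ramp
$$[t]_a^b=\min\{1,\max\{0,(t-a)/(b-a)\}\},$$
which is $0$ at $a$ and $1$ at $b$. Further,
$$\Delta(t)=(1-|t|)_+,\qquad \operatorname{sat}t=\max\{-8,\min\{8,t\}\},\qquad \operatorname{dz}t=(|t|-10)_+\operatorname{sign}t.$$
We set $W(t)=\sin\pi t$ for $|t|\le1$ and $W(t)=0$ otherwise. For a large parameter $S$, we write $\Lambda(x)=S+\big|\ln|x|\big|$.

## II. Problem statement

Consider a controllable system $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $\operatorname{rank}B=m<n$. A *feedback* is any locally bounded map $u:\mathbb R^n\to\mathbb R^m$ with $u(0)=0$. For $\kappa\in(0,1)$, the closed loop is
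$$\dot x\in Ax+B\,\mathcal U_\kappa(x),\qquad \mathcal U_\kappa(x)=\overline{\operatorname{conv}}\{u(y):|y-x|\le\kappa|x|\}.\tag{2}$$
If $u$ is continuous, then (2) contains all Filippov solutions of $\dot x=Ax+Bu(\mathfrak q(x))$, for every measurable quantizer satisfying (1).

**Definition 1.** The system (2) is *locally finite-time stable* if it is Lyapunov stable and all solutions starting in some ball around $0$ vanish after a common finite time. It is *fixed-time stable with bound $T$* if it is Lyapunov stable and all solutions vanish for $t\ge T$.

Let $T_*(\kappa)$ be the infimum of such $T$ over all feedbacks, with $\inf\emptyset=\infty$. Our aim is to estimate $T_*(\kappa)$.

## III. Preliminary

The lower bounds use a smooth selection from (2).

**Lemma 1.** *For every feedback there is a smooth map $\hat u$ on $\mathbb R^n\setminus\{0\}$ such that*
$$\hat u(x_0)\in\mathcal U_\kappa(x)\quad\text{whenever }|x-x_0|\le\kappa|x_0|/3.\tag{3}$$
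*Given an orthogonal splitting $x=(w,z)$, one can also arrange that $\hat u(w,z)=\hat u(0,z)$ for $|w|\le\kappa|z|/100$.*

*Proof.* Average the values $u(y)$ by a smooth partition of unity subordinate to the balls $|x-y|<\kappa|y|/10$. Compose the result with a smooth map $(w,z)\mapsto(\chi w,z)$, where $\chi\in[0,1]$ vanishes for $|w|\le\kappa|z|/100$ and equals $1$ for $|w|\ge\kappa|z|/50$. Then $\hat u(x_0)$ is a convex combination of values $u(y)$ with $|y-x_0|\le\kappa|x_0|/4$. For $x$ as in (3), these points satisfy $|y-x|\le\frac7{12}\kappa|x_0|\le\kappa|x|$. □

By Brunovský's theorem [12], a linear change of coordinates gives
$$\dot x_j=Px_{j+1}\quad(j<k),\qquad \dot x_k=A_0x+B_0u.\tag{4}$$
Here $x_j\in\mathbb R^{n_j}$, $n_1\le\dots\le n_k=m$, the matrix $B_0$ is invertible, and $P$ keeps the appropriate number of leading components.

We construct the feedback by induction on the number of blocks. Each stage must tolerate a slow mode, numbered $0$, which models the periods when the next block produces no pulses. Let $\Sigma_j$ denote the chain with state $x=(x_1,\dots,x_j)$.

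**Definition 2.** A *scheme* for $\Sigma_j$ with constant $L$ consists of maps $f_0,f_1$ into $\mathbb R^{n_j}$ and a *signal* $s(x)\in[-1,1]$, $x\neq0$. The maps $f_0$, $f_1$ and $|x|s(x)$ are $L$-Lipschitz and vanish at $0$, and $f_0=f_1$ wherever $s\ne0$.

Given $U,\varepsilon>0$ and $q,c\ge2$, a *motion* is a nonvanishing solution on $[0,t^*)$ of
$$\dot x_l=Px_{l+1}\ \ (l\le j-2),\qquad \dot x_{j-1}=P(x_j+d),\qquad \dot x_j=\mu\,(f_i(x)+e),$$
where $d,e,\mu$ are measurable functions of time and:

- the *mode* $i(t)\in\{0,1\}$ is right-continuous with locally finitely many switches, and it passes from $1$ to $0$ only where $|s|\ge1/10$;
- $|d|,|e|\le\varepsilon|x|$ and $c\le\mu\le\Lambda(x)^{q+U}$, with $\mu\ge\Lambda(x)^q$ in mode $1$;
- $t^*=\infty$ or $\ln|x|$ is unbounded.

The *fast time* $\tau=\int\mu\,dt$ tends to infinity along every motion, because $d\ln|x|/d\tau$ is bounded.

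A *bump* is a connected component of $\{t:s(x(t))\ne0\}$. It is *clean* if $|s|$ rises monotonically from $0$ to $1$ on it and then falls monotonically to $0$.

**Definition 3.** $\Sigma_j$ is *tame* if for every $U>0$ there are $q,c,\varepsilon,L,T$ with the following property. For all large $S$, there is a scheme with constant $L$ whose motions satisfy:

- **(P1)** $|x(t)|\le\Lambda(x(0))^T|x(0)|$;
- **(P2)** every subinterval of $[0,t^*)$ of length $T$ contains instants with $s=1$ and with $s=-1$;
- **(P3)** the bumps that are not clean can be covered by at most $T$ unit intervals;
- **(P4)** every subinterval on which $i=1$ has length at most $T$.

It is *strongly tame* if (P4) holds even for subintervals on which $i=1$ is required only when $s=0$.

We shall repeatedly use one observation.

$(\ast)$ If the logarithm of a quantity comparable to $|x|$ decreases at rate at least $1/2$ in fast time, then the time spent in mode $1$ is $O\big(\int_{\mathbb R}(S+|\xi|)^{-2}d\xi\big)=O(1/S)$.

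**Lemma 2.** *$\Sigma_1$ is tame. If $n_1=2$, it is strongly tame.*

*Proof.* Take $q=c=2$ and $\varepsilon=1/2$. For the first claim, put $f_i=-x$ and $s=\cos\ln|x|$. Then $d\ln|x|/d\tau\le-1/2$, which gives (P1)–(P3). Property (P4) follows from $(\ast)$.

For the second claim, let $\theta\in(-\pi,\pi]$ be the polar angle, and put
$$f_i=-x+\big(1-2i\Delta(\pi-|\theta|)\big)x^\perp,\qquad s=W(\theta).$$
Again (P1) holds and $(\ast)$ applies. The arc $|\theta|\le1$ is crossed monotonically, which gives (P3).

In mode $0$ we have $\dot\theta\ge1$. After a switch to mode $1$ outside this arc, mode $0$ cannot return until $\theta$ has advanced to the arc. Hence the lifted angle increases along the instants of mode $0$, and (P2) follows.

Finally, if $i=1$ whenever $s=0$, then $\theta$ cannot advance through $\pi$. The arc is therefore crossed at most once, and $(\ast)$ bounds the remaining time. □

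## IV. Static Feedback under the Sector Bound

We first show what no feedback can achieve. Then we prove the induction step and deduce fixed-time stabilization.

### A. Lower bounds on the settling time

**Theorem 1.** *Let $\kappa\in(0,1)$, and suppose that (2) is locally finite-time stable. Then:*

1. *every sufficiently small sphere centred at $0$ contains the initial state of a solution that is nonzero at time $\kappa/(4\|A\|)$;*
2. *$m\ge2$.*

*Proof.* Put $X(x)=Ax+B\hat u(x)$. Let $\Phi_t$ be its flow, extended by $0$ once the origin is reached. Its orbits solve (2), and it is continuous near $0$ by Lyapunov stability.

1) On a small sphere, $\Phi_T=0$ for some $T$, and no point is stationary or periodic. So $(\Phi_t(x)-x)/t$ is a nonvanishing homotopy from $X$ to $-x/T$. Thus $X/|X|$ has nonzero degree and is surjective.

Choose $x_0$ on the sphere with $X(x_0)\perp\operatorname{range}B$. Then $|X(x_0)|\le|Ax_0|$. By (3), the constant control $\hat u(x_0)$ is admissible while $|x-x_0|\le\kappa|x_0|/3$. In this ball,
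$$|\dot x|=|A(x-x_0)+X(x_0)|\le\tfrac43\|A\|\,|x_0|.$$
So the solution stays in the ball up to time $\kappa/(4\|A\|)$.

2) Suppose that $m=1$. Normalize $|B|=1$, and split $x=(w,z)$ with $z$ along $B$. Put
$$M=\|A\|(1+100/\kappa),\qquad Z=\{x\ne0:|\hat u(x)|\le M|x|\}.$$

Consider an orbit of $X$ that reaches $0$ without meeting $Z$. Along it, $z$ is strictly monotone and $|dw/dz|\le\kappa/100$. It therefore lies in the cone of Lemma 1 and solves
$$\frac{dw}{dz}=\frac{(Ax)_w}{\hat u(0,z)+(Ax)_z},\qquad w(0)=0.$$
On the cone, the right-hand side is Lipschitz in $w$ with constant $4\|A\|/|\hat u(0,z)|$. This constant is integrable in $z$, since the orbit takes finite time. By Gronwall's inequality, each $z$ has at most one $w$ on such orbits. Hence the initial states of these orbits form a set with empty interior.

Now take an open set of small initial states. The orbit of one of them meets $Z$, at a point $x_0$. Shrink the set and follow $X$ until all its points are within $\kappa|x_0|/8$ of $x_0$. Then hold the control $\hat u(x_0)$ for the time $\kappa/(8M+16\|A\|)$. This is admissible by (3), and it produces another open set of nonzero states.

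Repeating the procedure gives solutions of arbitrarily long duration, all starting in one small ball. This contradicts Definition 1. □

**Remark 1.** Under the homogeneous sector bound of [1], the settling time tends to zero with the initial state. Theorem 1 shows that this property is always lost under (1) alone. The theorem concerns the worst case in (2), and a particular quantizer may do better.

### B. Adding a block of integrators

**Proposition 1.** *Let $j\ge2$.*

*(a) If $\Sigma_{j-1}$ is tame and $n_j\ge3$, then $\Sigma_j$ is tame.*

*(b) If $\Sigma_{j-1}$ is strongly tame and $n_j=2$, then $\Sigma_j$ is strongly tame.*

*Proof.* Write $x=(w,z)$ with $z=x_j$. Given $U$, take the schemes for $\Sigma_{j-1}$ corresponding to $U+7$. Mark their data by bars, and pad $\bar f_i$ with zeros to obtain vectors in $\mathbb R^{n_j}$. Put
$$\alpha=\bar q+U+4,\qquad q=\alpha+4,\qquad \psi(\rho)=\int_0^{\ln\rho}\frac{d\xi}{\ln(S+|\xi|)},$$
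and fix an integer $N\ge\alpha+4$. Increasing $\psi(\rho)$ by a bounded amount $a$ multiplies $\rho$ by $\Lambda(\rho)^{a+o(1)}$, uniformly as $S\to\infty$.

**Step 1: construction.**

*Directions.* Choose a finite $\bar\varepsilon/8$-net of the ball $|v|\le\bar L$ in $\mathbb R^{n_j}$. We require the projections of its points on the first two coordinates to have lengths $\beta_v>0$ and distinct polar angles. Choose a smooth periodic curve $D(\theta)=(\cos\theta,\sin\theta,g(\theta))$ with $\beta_vD(\theta)=v$ at the polar angle of each $v$.

For each $v$ and each $l\in\{1,\dots,N\}$, choose a *working arc* of angles on which $|\beta_vD(\theta)-v|\le\bar\varepsilon/8$. Choose one further *signal arc*. All arcs are disjoint and have the same length $\ell\le1/100$. Each carries an increasing affine coordinate $\varphi\in[0,10]$.

*Coordinates.* Define $p\in\mathbb R^2$ and $h\in\mathbb R^{n_j-2}$ by
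$$\zeta:=z-c_*\bar f_0(w)=(p,\ \Psi+h),\qquad \Psi(w,p)=\chi(\sigma)\,\rho\,g(\theta).$$
Here $(\rho,\theta)$ are the polar coordinates of $p$, $r=|w|$ and $\sigma=\rho/r$. The smooth cutoff $\chi$ is $0$ for $\sigma\le1$ and $1$ for $\sigma\ge2$. Put
$$R=\sqrt{r^2+\rho^2},\qquad Y=\frac{|h|_\infty}{\delta R},\qquad \nu=[\sigma]_{11}^{10},$$
$$\eta=\frac{h_1}{\delta R}\ \text{ in case (a)},\qquad \eta=10\,(1-|\bar s(w)|)\ \text{ in case (b)}.$$
In case (b), $h$ and $g$ are absent and $Y=0$.

Choose $\delta$ so that $\beta_v|h|\le\bar\varepsilon\rho/8$ for all $v$ when $Y\le20$ and $\sigma\ge8$. Then choose $c_*\ge\bar c$ so that $|\zeta|\le c_*\bar\varepsilon r/2$ when $Y\le20$ and $\sigma\le10$.

*Vector fields.* On the working arc $(v,l)$ define
$$\omega=\big[\,|\bar f_1(w)/r-v|\,\big]_{\bar\varepsilon/4}^{\bar\varepsilon/6}\ \big[\operatorname{dist}(\psi(r)+\alpha-l,N\mathbb Z)\big]_2^1\ [\,|\eta|\,]_4^5,$$
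$$\Gamma=\Delta(\varphi-3)\max\{\omega,[\sigma]_{10}^{11}\}\,\big[\operatorname{dist}(\psi(\rho)-l,N\mathbb Z)\big]_1^2+\Delta(\varphi-7)[\sigma]_7^8,$$
and $E=[\varphi]_1^2[\varphi]_5^4$. Outside the working arcs put $\Gamma=E=0$. Let
$$a_i=1-2(1-iE)[\sigma]_5^6-2[\,|\eta|\,]_3^2[\sigma]_1^2[\sigma]_{10}^9,\qquad b_i=[\sigma]_3^4\,(1-2i\Gamma),$$
$$G_i=[Y]_{30}^{20}\Big(a_ip+b_ip^\perp+2r[\,|\eta|\,]_2^1[\sigma]_4^3\,\mathbf e_1\Big),$$
$$H_i=\frac{\langle p,G_i\rangle}{R^2}h-\delta R\operatorname{dz}\frac h{\delta R}+[Y]_{30}^{20}\,\delta R\Big(\gamma\nu\,(10\bar s(w)+\operatorname{sat}\eta)+\gamma^2\sin\frac\eta{\gamma^2}\Big)\mathbf e_1.$$
The function $\operatorname{dz}$ acts componentwise, and $H_i=-h$ at $R=0$. The scheme is
$$f_i=\big(G_i,\ (\partial_p\Psi)G_i+H_i\big),\qquad s=[Y]_{30}^{40}\cos\ln|h|_\infty+[Y]_{30}^{20}\big([\sigma]_{11}^{12}s'+[\sigma]_3^{2.5}s''\big).$$
Here $s'=W(\varphi/5-1)$ on the signal arc and $s'=0$ elsewhere. In case (a), $s''=W(\eta)$. In case (b), $s''=[\eta]_1^0\operatorname{sign}\bar s(w)$.

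Informally, $\omega$ selects an arc that points along $\bar f_1(w)$. The first term of $\Gamma$ holds $\theta$ there while $\rho$ grows to a release level. The second term holds $\theta$ until $\rho$ has come back. The oscillator $p$ is reset near $\eta=0$.

Each bounded factor above varies only where the quantity it divides by, or takes the logarithm of, is comparable to $|x|$. Hence the Lipschitz bounds hold with $L$ independent of $S$. The mode matters only on working arcs with $\sigma>3$ and $Y<30$, where $s=0$. So this is a scheme.

We next choose $\gamma$ small, then $\varepsilon$ small and $c$ large, and finally $S$ large. The symbol $o(1)$ denotes quantities made uniformly small by the last three choices. Constants in $O(\gamma)$ and $O(\gamma^2)$ are absolute.

**Step 2: equations in fast time.** Since $|\dot w|\le2|x|$ and $\mu\ge c$,
$$\frac{dw}{d\tau}=o(|x|),\qquad\frac{dp}{d\tau}=G_i+o(|x|),\qquad\frac{dh}{d\tau}=H_i+o(|x|).$$
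Thus $dY/d\tau\le-9$ for $20\le Y\le50$, and $d\ln|h|_\infty/d\tau\le-1/2$ for $Y\ge30$. In particular, the set $Y\le20$ is invariant. In this set, for $\sigma\ge4$,
$$d\ln\rho/d\tau=a_i+o(1),\qquad d\theta/d\tau=b_i+o(1).$$
In case (a) we also have, for $Y\le20$,
$$d\eta/d\tau=\gamma\nu(10\bar s+\operatorname{sat}\eta)+\gamma^2\sin(\eta/\gamma^2)-\operatorname{dz}\eta+o(1).\tag{5}$$

For $\sigma\ge4$ we have $b_i=1$, except possibly in mode $1$ on the parts $2<\varphi<4$ and $6<\varphi<8$ of a working arc. The following consequence will be used twice.

**(R)** Let $i=1$, $\sigma\ge10$ and $\varphi\in[2,4]$ on the working arc $(v,l)$. Then $a_1=1$, so $\rho$ grows. The angle leaves $[2,4]$ at the latest just after $\psi(\rho)$ enters the next interval $[l'-1,l'+1]$ with $l'\in l+N\mathbb Z$, because $\Gamma=0$ there. It reaches $\varphi=5$ within a further fast time $\ell$. After that $a_1\le-1$, and $\varphi=7$ cannot be passed while $\sigma\ge8$.

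**Step 3: the transient.** Let $t_0$ be the first time at which $Y\le20$ and $\sigma\le8$, with $t_0=t^*$ if there is none. We verify the required properties on $[0,t_0)$.

While $Y>40$, we have $s=\cos\ln|h|_\infty$, the argument of the cosine decreases, and $|x|$ is comparable to $|h|_\infty$. The first argument of Lemma 2 applies. The range $20<Y\le40$ is crossed within fast time $3$.

Now let $Y\le20$ and $\sigma>8$, so that $|x|$ is comparable to $\rho$. Call the motion *caught* once it is in mode $1$ on the part $\varphi\in[0,7]$ of a working arc.

Until it is caught, $a_i\le-1$, so $(\ast)$ applies. While $\sigma>12$, the signal is $s'$, and the second argument of Lemma 2 applies. In particular, if $i=1$ whenever $s=0$, the signal arc is crossed at most once. Once $\sigma\le12$, the motion is caught or reaches $\sigma=8$ within unit fast time.

A caught motion stays in that part of the arc, with $s=0$ and $i=1$, until $t_0$. It cannot linger on $\varphi\in[2,4]$ with $\sigma<10$. Indeed, over a unit of fast time, either $|\eta|\ge3$ throughout and $a_1=1$, or $|\eta|\le4$ throughout and $b_1=1$.

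By (R), $\rho$ therefore grows by a factor at most $\Lambda^{N+1}$, in fast time $O(\ln\Lambda)$, and afterwards decreases. By $(\ast)$, the caught part takes time $o(1)$.

Thus (P1), (P2) and (P4) hold on $[0,t_0)$, with the strong form of (P4) in case (b). Unclean bumps occur only near $t=0$ and near the two short transitions. It remains to study $t\ge t_0$.

**Step 4: pulses and resets.** After $t_0$, the inequality $\sigma>8$ can hold only in mode $1$ on the part $\varphi\in[1,7]$ of a working arc. Indeed, elsewhere $a_i\le-1$ at $\sigma=8$. Moreover, while $\sigma>8$, this part cannot be left and the mode cannot change. Consequently,
$$s=[\sigma]_3^{2.5}s'',\qquad\text{and } s=0\text{ when }|\eta|\ge1.$$

A *pulse* begins when $\sigma$ rises to $10$ and ends when $\sigma$ returns to $8$. The rise from $8$ to $10$ takes fast time at least $1/5$. At some instant in its last $1/10$ of fast time, we must have $\omega>0$ and $\varphi\in(2,4)$. Otherwise $\varphi$ would already have passed $5$, and $\sigma$ would be decreasing.

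At that instant, $|\psi(r)+\alpha-l'|<2$ for some $l'\in l+N\mathbb Z$. As long as $r$ stays near its initial value, (R) bounds $\sigma$ by $\Lambda^{\alpha+2}$ and the fast duration of the pulse by $O(\ln\Lambda)$. Since $\mu\ge\Lambda^{\alpha+4}$, the vector $w$ changes by only $o(r)$, so these bounds persist. Thus, throughout a pulse,
$$\sigma\le\Lambda^{\alpha+2},\qquad|\bar f_1(w)/r-v|\le\bar\varepsilon/4+o(1),\qquad \Lambda(x)=(1+o(1))\Lambda(w).\tag{6}$$
Call the pulse *tall* if $\sigma\ge\Lambda^{\alpha-3}$ for at least one unit of fast time.

A *step* is a time interval on which $\int\nu\,d\tau=1$. Each pulse contributes between $1/20$ and $1$ to this integral, and $\nu=1$ outside pulses. So a step meets boundedly many pulses. Any fixed number of steps takes time $o(1)$ and changes $w$ by $o(r)$.

In case (b), $\eta$ changes by $o(1)$ per step. In case (a), consider the rising or falling part of a pulse with $\sigma\ge11$. There the sine term in (5) confines $\eta$ to an interval of length $O(\gamma^2)$, provided $|\eta|\le10$. Hence, for $|\eta|\le10$, the variable $\eta$ oscillates by $O(\gamma)$ within a step, and its increment over a step is
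$$\gamma(10\bar s+\operatorname{sat}\eta)+O(\gamma^2).\tag{7}$$
For $|\eta|>10$, the additional term in (5) only pulls $\eta$ toward $\pm10$. In both cases, $\omega>0$ before a pulse implies $|\eta|\ge3.5$ throughout it.

We need four facts.

**(F1)** *There is $K_0$ such that any $K_0$ consecutive steps with $i=1$, $\sigma\ge1/2$ and $|\eta|\ge5$ contain a tall pulse.*

Here $a_1=1$ for $\sigma\le5$, so $\sigma$ rises above $4$ and stays there. Each working arc is then passed in a bounded number of steps. On $\varphi\in[2,4]$, the angle either advances or a pulse begins. Beyond $\varphi=5$, the ratio $\sigma$ falls to $7$ if it is larger, and then $b_1=1$.

Some arc satisfies $|\bar f_1(w)/r-v|\le\bar\varepsilon/8+o(1)$ and $|\psi(r)+\alpha-l'|\le1/2+o(1)$, so $\omega=1$ on it. There $b_1=-1$ at $\varphi=3$ until $\psi(\rho)\ge l'-2\ge\psi(r)+\alpha-2.6$. This forces a tall pulse.

**(F2)** *There is $K$, depending on $\gamma$, with the following property. If $|\bar s(w)|\le1/5$ at an instant of a pulse, endpoints included, then a later tall pulse ends within $K$ steps, and $i=1$ in between.*

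In case (a), $|\eta|\ge3.5$, and (7) drives $|\eta|$ above $6$ within $O(1/\gamma)$ steps. In case (b), $\eta\ge7$ already. Meanwhile $s=0$, so mode $1$ persists, and so does $\sigma\ge1/2$. Now apply (F1).

We take $K\ge4K_0$, and at least four times every $O(1/\gamma)$ number of steps that occurs below.

**(F3)** *If $|\eta|$ descends from $2$ to $1$, then $\sigma\le2.5$ from that time on, for as long as $|\eta|\le2$.*

The descent takes at least a constant times $1/\gamma$ steps. During it there are no pulses and $\omega=0$. So $\sigma\le8$ is reached within bounded fast time. After that, $d\sigma/d\tau\le-\sigma+2+o(1)$ for $2\le\sigma\le9$.

A *passage* is a time interval on which $|\eta|$ decreases monotonically from $3$ to $0$ and then increases monotonically to $3$. In case (a) we require $\eta$ to change sign. By (F3), all bumps of $s$ within a passage are clean.

**(F4)** *At the end of a passage, $\sigma\ge1/2$. This persists until $|\eta|<2$ again.*

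Put $\xi=p/r$ and $\vartheta=[\,|\eta|\,]_2^1$. For $\sigma\le3$,
$$d\xi/d\tau=a\,\xi+2\vartheta\,\mathbf e_1+o(1),$$
where $a=a_0=a_1\in[-1,1]$, and $a=1$ for $\sigma\le1$. When $|\eta|\le2$, we also have $a\sigma\le1$.

While $|\eta|\le1$, we have $\vartheta=1$, so $d\xi_1/d\tau\ge1-o(1)$ whenever $\xi_1\le1/10$. Hence $\xi_1$ reaches $1/10$. The inequality $\xi_1\ge1/10$ persists while $\vartheta\ge1/5$.

For the rest of the passage, $\vartheta\le1/5$. If $\sigma\le1/2$, then $d\xi_1/d\tau\ge\xi_1-o(1)$, so $\sigma$ reaches $1/2$ within fast time $2$. At $\sigma=1/2$ we have $d\sigma/d\tau\ge1/2-2/5-o(1)>0$. This proves (F4).

**Step 5: the averaged motion of $w$.** Put $\lambda=\sigma/\beta_v$ during pulses and $\lambda=0$ otherwise. By (6) and the choices of the arcs, $\delta$ and $c_*$,
$$z+d=c_*(\bar f_0(w)+e')+\lambda(\bar f_1(w)+e''),\qquad|e'|,|e''|\le\tfrac23\bar\varepsilon r.\tag{8}$$

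Let $t_1<t_2<\dots$ be the end times of the tall pulses. For each $t_a$, $a\ge1$, take the longest interval ending at $t_a$ that starts no earlier than $t_{a-1}$, has $i=1$ throughout, and lasts at most $K$ steps. Call it a *window*. It contains its tall pulse.

Define $\tilde w$ by replacing $x_{j-1}$ on each window with its linear interpolation between the endpoints. Then $\tilde w-w=o(r)$. Assign mode $1$ to the windows, taken half-open, and mode $0$ to all other times. We claim that $\tilde w$, started at $t_0$, is a motion of $\Sigma_{j-1}$, with $\bar d=x_{j-1}-\tilde x_{j-1}$.

A window lasts time $O(\Lambda^{-q}\ln\Lambda)$. Its tall pulse contributes at least a constant times $\Lambda^{\alpha-3-q-U}$ to $\int\lambda\,dt$. By this and (6), the mean $\bar\mu$ of $\lambda$ over the window satisfies
$$\Lambda(\tilde w)^{\bar q}\le\bar\mu\le\Lambda(\tilde w)^{\alpha+3}=\Lambda(\tilde w)^{\bar q+U+7}.$$
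Averaging (8) gives $\dot{\tilde x}_{j-1}=\bar\mu(\bar f_1(\tilde w)+\bar e)$ with $|\bar e|\le\bar\varepsilon|\tilde w|$, as required in mode $1$.

Outside the windows, $\tilde w=w$. If $\lambda>0$ at such an instant, then $|\bar s|>1/5$ by (F2), so $\bar f_0=\bar f_1$. Thus (8) has the form required in mode $0$, with $\bar\mu=c_*+\lambda$.

Again by (F2), a window that ends with $|\bar s|\le1/5$ is followed immediately by another. So the switching rule holds. Finally, $r\le|x|\le\Lambda(w)^{\alpha+3}r$ gives the condition at $t^*$. This proves the claim.

**Step 6: verification of (P1)–(P4).**

*Property (P1).* Combine Step 3, the last inequality, and (P1) for $\tilde w$. Here we use that, for fixed $a$ and large $S$, the function $\rho\Lambda(\rho)^a$ is increasing and $\Lambda(\rho\Lambda(\rho)^a)\le2\Lambda(\rho)$.

*Property (P2).* In case (a), if $\bar s(\tilde w)=\pm1$, then (7) gives $\pm\eta\ge9$ within $O(1/\gamma)$ steps. So $\eta$ crosses $[-2,2]$ in every interval of length $\bar T+1$. By (F3), $s$ then takes both values $\pm1$.

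In case (b), every window contains a pulse, so $\tilde w=w$ whenever $\eta\le3$. Every interval of length $2\bar T$ contains a zero of $\bar s(\tilde w)$ followed by both values $\pm1$. By (F3), $s=\bar s$ at these two instants.

*Calm intervals.* Cover $t_0$ and the unclean bumps of $\bar s(\tilde w)$ by at most $\bar T+1$ unit intervals. Prolong each of them to the right by $2\bar T+2$. The rest of $[t_0,t^*)$ consists of at most $\bar T+1$ intervals, which we call *calm*.

We claim that on a calm interval every visit to $|\eta|<3$ belongs to a passage, and that $\sigma\ge1/2$ outside passages. A calm interval is preceded by a stretch of length $2\bar T+2$ in which all bumps of $\bar s(\tilde w)$ are clean.

In case (b), the visits are passages by the definition of $\eta$. The preceding stretch contains a full passage, so (F4) gives the claim.

In case (a), start from an instant of that stretch with $\bar s(\tilde w)=1$. Soon afterwards $\eta\ge9$. By (7), $\eta\ge8.5$ then holds until $\bar s(\tilde w)$ falls to $-0.7$.

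Since that bump is clean, $\bar s(w)\le-0.7+o(1)$ until $K$ steps after $\bar s(\tilde w)$ has reached $-1$. In this period, (7) is at most $-\gamma/2$ for $\eta\le6$. So $\eta$ crosses $[-5,5]$ once, within $O(1/\gamma)$ steps, and goes on to $-9$. For $|\eta|\le3$ there are no pulses, so (5) makes the crossing strictly monotone there. It therefore contains a passage.

The same argument now repeats with the signs reversed. Successive crossings are more than $K$ steps apart, and $|\eta|\ge5$ between them. By (P2) for $\tilde w$, the preceding stretch contains a crossing, so (F4) again gives the claim.

*Property (P3).* Every bump of $s$ that meets a calm interval lies in a passage and is clean. The prolonged intervals and the transient account for all the others.

*Property (P4).* It suffices to treat a subinterval $J$ of a calm interval.

In case (a), let $i=1$ on $J$. Any $K$ consecutive steps in $J$ contain $K_0$ consecutive steps outside the crossings. By (F1), they contain a tall pulse. So the windows cover $J$, except for a final part of length $o(1)$. Property (P4) for $\tilde w$ gives $|J|\le\bar T+1$.

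In case (b), let $i=1$ on $J$ whenever $s=0$. Take an instant with $\bar s(\tilde w)=0$ that is not within the last $K_0$ steps of $J$. During the next $K_0$ steps we have $\eta\ge9$, $\sigma\ge1/2$ and $i=1$. By (F1), the instant lies in a window. The strong form of (P4) for $\tilde w$ gives $|J|\le\bar T+1$. □

### C. Fixed-time stabilization

**Theorem 2.** *Let $n_1+n_2\ge4$. There are $\kappa_0,C,a>0$, depending only on $(A,B)$, with the following property. For every $\kappa\in(0,\kappa_0]$, some continuous feedback makes (2) fixed-time stable with bound $C\kappa^{1/(k-1)}$. This feedback is locally Lipschitz away from $0$ and satisfies*
$$|u(y)|\le C_\kappa|y|\big(1+\big|\ln|y|\big|\big)^a$$
*for some constant $C_\kappa$.*

*Proof.* Either $n_2\ge3$ or $n_1=n_2=2$. In the first case, apply Lemma 2 and then Proposition 1(a) repeatedly. In the second, apply Lemma 2, then Proposition 1(b) as long as $n_j=2$, and then Proposition 1(a). Either way, $\Sigma_k$ is tame. Fix its constants for $U=1$.

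For $\epsilon\in(0,1]$, rescale (4) by $t=\epsilon t'$ and $x'_j=\epsilon^{j-1}x_j$. The first $k-1$ equations keep their form, and the last becomes
$$dx_k'/dt'=\epsilon^kB_0u+\epsilon^kA_0x,\qquad|\epsilon^kA_0x|\le\|A_0\|\,|x'|.$$
Let $y'$ be the measurement in the new coordinates. Then $|y'-x'|\le C_1\kappa\,\epsilon^{1-k}|x'|$, where $C_1$ depends only on $(A,B)$. Define
$$u(y)=\epsilon^{-k}B_0^{-1}\,\Lambda(y')^{q+1/2}f_1(y').$$

Since $f_1$ is $L$-Lipschitz, there is $\kappa_1>0$ with the following property. If $S$ is large and $|y'-x'|\le\kappa_1|x'|$, then the last equation reads
$$dx'_k/dt'=\Lambda(x')^{q+1/2}\,(f_1(x')+e),\qquad|e|\le\varepsilon|x'|.$$
This form is preserved under closed convex combinations of the controls. Take $\epsilon=(C_1\kappa/\kappa_1)^{1/(k-1)}$, which is at most $1$ for small $\kappa$.

Until it vanishes, every solution of (2) is now a motion in mode $1$. Property (P1) excludes escape to infinity, gives Lyapunov stability, and prevents solutions from leaving the origin. By (P4), the origin is reached by $t'=T$, that is, by $t=\epsilon T$. The regularity and growth of $u$ follow from its formula. □

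**Corollary 1.** *Let $n_1+n_2\ge4$, and fix any basis of the state space. One continuous static feedback gives fixed-time stability under every sufficiently dense componentwise logarithmic quantizer in that basis. If moreover $k=2$, then for small $\kappa$,*
$$\frac{\kappa}{4\|A\|}\le T_*(\kappa)\le C\kappa.$$

*Proof.* A componentwise relative error bound implies (1), with $\kappa$ multiplied by the condition number of the basis. Apply Theorems 1 and 2. □

## V. Examples

*Generic systems.* For generic $(A,B)$, we have $n_2=\dots=n_k=m$ and $n_1=n-(k-1)m\ge1$. So Theorem 2 covers generic systems of every order $n>m$ with $m\ge3$. It also covers generic two-input systems of even order $n\ge4$.

*Second-order systems.* Consider $\ddot\xi=M_0\xi+M_1\dot\xi+u$ with $\xi,u\in\mathbb R^m$. Here $k=2$ and $n_1=n_2=m$, so the order of $T_*$ is determined for every $m$:
$$T_*(\kappa)=\infty\ \text{ for }m=1,\qquad T_*(\kappa)=\Theta(\kappa)\ \text{ as }\kappa\to0\text{ for }m\ge2.$$
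In particular, no static feedback stabilizes one double integrator in finite time under (2). Yet two uncoupled double integrators can be stabilized together in fixed time when $\kappa$ is small.

## VI. Conclusion

When $n_1+n_2\ge4$, a sufficiently small Euclidean sector bound is enough for static fixed-time stabilization, and the quantizer need not be adapted to the controller. For a single-input system of order at least two, this bound is never enough. For every underactuated system, it forces a worst-case settling time of order at least $\kappa$, even near the origin.

The construction is an existence result. It uses high gains, and we have not estimated $\kappa_0$. Two questions remain open. One is whether fixed-time stabilization is possible for multi-input systems with $n_1=1$ and $n_2\le2$, starting with $n=3$, $m=2$. The other is the exact order of $T_*(\kappa)$ for $k\ge3$.

## References

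[1] Y. Zhou, A. Polyakov, and G. Zheng. Finite/fixed-time stabilization of linear systems with states quantization. arXiv:2309.01412, 2023.

[2] Y. Zhou, A. Polyakov, and G. Zheng. Robust finite-time stabilization of linear systems with limited state quantization. arXiv:2403.17184, 2024.

[3] Y. Zhou, A. Polyakov, G. Zheng, and M. Nagahara. Discrete homogeneity and quantizer design for nonlinear homogeneous control systems. arXiv:2601.05526, 2026.

[4] N. Elia and S. K. Mitter. Stabilization of linear systems with limited information. *IEEE Trans. Automat. Control*, 46(9):1384–1400, 2001.

[5] M. Fu and L. Xie. The sector bound approach to quantized feedback control. *IEEE Trans. Automat. Control*, 50(11):1698–1711, 2005.

[6] S. P. Bhat and D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.*, 38(3):751–766, 2000.

[7] A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control*, 57(8):2106–2110, 2012.

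[8] E. D. Sontag. Clocks and insensitivity to small measurement errors. *ESAIM Control Optim. Calc. Var.*, 4:537–557, 1999.

[9] M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.*, 138(1):67–100, 1995.

[10] M. A. Krasnosel'skii and P. P. Zabreiko. *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[11] R. W. Brockett. Asymptotic stability and feedback stabilization. In *Differential Geometric Control Theory*, pages 181–191. Birkhäuser, 1983.

[12] P. Brunovský. A classification of linear controllable systems. *Kybernetika*, 6(3):173–188, 1970.
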